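# CONVERGENCE RATES OF PROBABILISTIC BISECTION AT A SIMPLE ROOT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Probabilistic bisection locates a root from left-or-right answers that are correct with a probability $p(x)$, revealed at each query point $x$. Waeber, Frazier, and Henderson (2011) obtained consistency for general $p(\cdot)$, but a rate only for constant $p$. We find the rates at a simple root, where $p(x)-1/2$ vanishes linearly. The full sequence of estimates converges geometrically almost surely, and we identify the ratio. The mean error is not geometric. When the slope of $p(\cdot)$ is below an explicit bound, it is $\exp(-\Theta(n^{1/3}))$ for a fixed root and $\Theta(1/n)$ for a uniformly distributed root.

## 1 INTRODUCTION

When a function $g$ changes sign once on an interval and can be evaluated exactly, bisection finds its root $x^*$ with an error bound that halves at each step. In the *stochastic root-finding problem* the evaluations are noisy. The standard method is then stochastic approximation (Robbins and Monro 1951), whose error after $n$ evaluations is typically of order $n^{-1/2}$.

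The *probabilistic bisection algorithm* of Horstein (1963) instead maintains a density for the root, queries its median, and reweights the two halves. Waeber, Frazier, and Henderson (2011), henceforth WFH, allowed the probability $p(x)$ of a correct sign to depend on $x$ and to be revealed after each query. Their Theorem 2 states that the medians converge to $x^*$. Their Theorem 6 gives a geometric rate for the best median so far when $p$ is constant. They asked whether the geometric convergence seen in their experiments is real, and why the errors are so heavy-tailed.

The constant $p$ case has since been studied closely. Shayevitz and Feder (2011) showed that Horstein's scheme achieves channel capacity, and Waeber, Frazier, and Henderson (2013) proved geometric decay of the Bayesian mean error. A recent paper (ICML 2026) obtains geometric convergence by following the oscillation of the queries about the root. For unknown $p(\cdot)$, Frazier, Henderson, and Waeber (2019) add a sequential test at each median. Their rate is geometric in the number of queries if $p(\cdot)$ is bounded away from $1/2$, and $n^{-1/2+\delta}$ for any $\delta>0$ at a simple root. Rodriguez and Ludkovski (2020) study numerically the updates of WFH with an estimate in place of $p(x)$.

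To our knowledge, no rate has been proved for the algorithm of WFH when $p(x)\to1/2$ at the root, which is the usual situation for continuous $g$. We answer both of their questions for simple roots. Sample paths do converge geometrically. The heavy tails come from *traps*: with small probability the density concentrates at a wrong point close to $x^*$, where the answers carry too little information to correct it quickly.

## 2 PROBLEM STATEMENT

An oracle queried at $x\in(0,1)$ reports on which side of $x$ the root $x^*\in(0,1)$ lies. Given the past, the report is correct with probability $p(x)$, and the value $p(x)$ is then revealed. Write $\varepsilon(x):=2p(x)-1\in[0,1]$. We use the following conditions.

- **(A1)** There are constants $0<\kappa_1\le\kappa_2$ with $\kappa_1|x-x^*|\le\varepsilon(x)\le\kappa_2|x-x^*|$ for all $x$.
- **(A2)** For some $\kappa,\gamma>0$, $\varepsilon(x)=\kappa|x-x^*|+O(|x-x^*|^{1+\gamma})$ as $x\to x^*$.
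- **(A3)** $x^*<1/2$, and $\kappa_2x^*\le\bar a$ for a constant $\bar a<1$.

Conditions (A1) and (A2) describe a simple root. For example, suppose that $g\in C^2[0,1]$ vanishes only at $x^*$, that $g'(x^*)\ne0$, and that the noise is standard normal. Then both hold, with $\kappa=\sqrt{2/\pi}\,|g'(x^*)|$.

Condition (A3) is needed only for some of the results. Like the hypothesis of Proposition 4 in WFH, it keeps the medians on one side of the root. Roots above $1/2$ are handled by reflection.

The root is fixed except in Theorem 6, which concerns the Bayesian setting $X^*\sim U(0,1)$.

## 3 PROBABILISTIC BISECTION ALGORITHM

### 3.1 Algorithm Description

Start from the uniform density $f_0\equiv1$, and let $F_n$ be the cdf of $f_n$. For $n=0,1,\ldots$:

1. Query the median $X_n=F_n^{-1}(1/2)$ and obtain $\varepsilon_n:=\varepsilon(X_n)$.
2. Form $f_{n+1}$ by multiplying $f_n$ by $1+\varepsilon_n$ on the reported side of $X_n$, and by $1-\varepsilon_n$ on the other side.

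If $X_n=x^*$, then $\varepsilon_n=0$ and nothing changes afterwards. Let $R_n:=X_n-x^*$ be the residual. Put $\xi_n=+1$ if the answer at $X_n$ is correct and $\xi_n=-1$ otherwise. With $\mathscr F_n:=\sigma(\xi_0,\ldots,\xi_{n-1})$, we have $\mathbb P(\xi_n=1\mid\mathscr F_n)=(1+\varepsilon_n)/2$.

### 3.2 Algorithm Analysis

The first three results concern sample paths, and the last three concern the mean. All proofs are in the appendices.

**Theorem 1** Assume (A1) and (A2). Almost surely, either $X_n=x^*$ for some $n$, or the limit $L:=\lim_n f_n(x^*)$ exists, the number $a:=\kappa/(2L)$ lies in $(0,\sqrt2)$, and
$$\lim_{n\to\infty}|R_n|^{1/n}=\sqrt{|1-a^2|}<1 .$$
In the second case, if $a\neq1$, then $|R_n|/\prod_{k<n}|1-a\xi_k|$ converges to a finite positive limit.

Theorem 1 covers every root and every slope, and it applies to the whole sequence of medians. The mechanism differs from the constant $p$ case, because the density at the root stays bounded. Near the root each answer multiplies the error by about $|1-a|$ or $1+a$, with nearly equal probabilities, and these factors have geometric mean below 1. There is no conflict with the usual $n^{-1/2}$ barrier, since the exact value of $p(X_n)$ is extra information.

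**Corollary 2** Under (A1)–(A3), $R_n>0$ for all $n$ and $a=\kappa x^*$ almost surely. Moreover,
$$n^{-1/2}\Big(\log R_n-\frac n2\log(1-a^2)\Big)\Rightarrow N\big(0,\operatorname{artanh}^2a\big).$$

Among the positive powers of $|x-x^*|$, only the first gives geometric convergence. Even a stronger signal destroys it.

**Proposition 3** Suppose that $\varepsilon(x)/|x-x^*|^\alpha$ is bounded away from $0$ and $\infty$ near $x^*$, where $\alpha>0$ and $\alpha\ne1$. Almost surely, either $X_n=x^*$ for some $n$, or $\limsup_n|R_n|^{1/n}=1$.

We now turn to the mean, for which the geometric rate fails at every slope.

**Theorem 4** Assume (A1) and (A2), and that almost surely no median equals $x^*$. Then $(\mathbb E|R_n|)^{1/n}\to1$.

Under (A3) we can determine the order of the exponent.

**Theorem 5** Assume (A1) and (A3). There are $c,C>0$, depending only on $\kappa_1$ and $\bar a$, such that for all $n\ge1$,
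$$\mathbb E|R_n|\le C\,(x^*+n^{-1/2})\exp\big(-c\,(n x^{*2})^{1/3}\big).\tag{1}$$
There is also a constant $C'$, which may depend on $x^*$, such that for all large $n$,
$$\mathbb P\big(|R_n|\ge n^{-1/3}\big)\ge\exp(-C'n^{1/3}).\tag{2}$$
Consequently $\mathbb E|R_n|^q=\exp(-\Theta(n^{1/3}))$ for every $q>0$.

Roughly speaking, a trap at distance $s$ from the root forms with probability $e^{-\Theta(1/s)}$ and lasts $n$ steps with probability $e^{-\Theta(ns^2)}$. The two costs balance at $s=n^{-1/3}$. The same balance occurs in the trapping problem of Donsker and Varadhan (1979), although here the algorithm builds its own traps.

**Theorem 6** Let $X^*\sim U(0,1)$. Suppose that $p$ is jointly measurable in the query and the root, and that (A1) holds with the same constants for every root. Then for $n\geq1$,
$$\mathbb E|X_n-X^*|\ge\frac1{512\,(4+3\kappa_2^2n)}.$$
If $\kappa_2<2$, then $\mathbb E|X_n-X^*|=\Theta(1/n)$.

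The Bayesian mean is dominated by roots at distance of order $n^{-1/2}$ from an endpoint.

## 4 THE EMPIRICAL RESULTS REVISITED

The nonconstant $p$ experiments of WFH use $\varepsilon(x)=|x-x^*|$, so $\kappa=\kappa_1=\kappa_2=1$. Our results apply to both experiments.

### 4.1 Nonconstant $p$, $X^*\sim U(0,1)$

Theorem 1 and Corollary 2 give the pathwise ratio $(1-\min(X^*,1-X^*)^2)^{1/2}$, which can be arbitrarily close to 1. The log-log plot in WFH suggested that the mean error decays faster than any power of $n$. Theorem 6 shows that its order is exactly $1/n$.

### 4.2 Nonconstant $p$, Fixed $x^*=0.2655$

Here $R_n^{1/n}\to0.9641\ldots$ almost surely, so every fixed quantile decays geometrically, as WFH observed for the 95% quantile. To explain the slower mean, they suggested either a small set of subgeometric paths or a random rate with 0 in its support. In fact almost every path has the same rate. The mean is $\exp(-\Theta(n^{1/3}))$ because of rare, long delays before that rate takes hold.

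## 5 CONCLUSIONS AND FUTURE RESEARCH

At a simple root, probabilistic bisection converges geometrically along sample paths but not in mean. The following questions remain open.

- Does $n^{-1/3}\log\mathbb E|R_n|$ converge under (A1)–(A3)?
- What is the order of the mean error without (A3)? Theorem 4 only excludes a geometric rate.
- The model is stylized, since $p(X_n)$ is revealed exactly. How do the rates change when it is estimated?

## A STRETCHING EQUATIONS

Every sequence of signs $(\xi_n)$ determines a path of the algorithm. Let $\mathbb Q$ be the law under which the signs are independent and fair. Under $\mathbb Q$, $\int\psi f_n$ is a martingale for every integrable $\psi$.

The step function $f_n$ is positive on an interval and zero outside it. Inside $(0,1)$ it jumps only at earlier medians other than $x^*$. It is therefore constant near $x^*$, with value
$$L_n:=\prod_{k<n}(1+\xi_k\varepsilon_k)=\frac{d\mathbb P}{d\mathbb Q}\Big|_{\mathscr F_n}.$$
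Call a path *feasible* if $L_n>0$ for all $n$. Under $\mathbb P$, almost every path is feasible.

Let $w_n:=|1-2F_n(x^*)|$, which is twice the mass between $x^*$ and $X_n$. Put $a_n:=\varepsilon_n(1-w_n)/w_n$, with $a_n:=0$ if $w_n=0$. The update gives
$$1-2F_{n+1}(x^*)=(1-2F_n(x^*))(1-\xi_na_n),\qquad w_{n+1}=w_n|1-\xi_na_n|.\tag{3}$$

On $S_n:=\{0<F_n<1\}$, and for intervals $I\subset S_n$, define
$$h_n:=\frac{f_n}{\min(F_n,1-F_n)},\qquad \ell_n(I):=\int_Ih_n .$$
On a feasible path, $S_n$ contains the segment from $x^*$ to $X_n$. Under (A1) it also contains every $x\in(0,1)$ with $\kappa_2|x-x^*|<1$, because the support is cut only where $\varepsilon=1$. Let $J_n$ be the open interval between $X_n$ and $X_{n+1}$.

The next lemma is a discrete counterpart of the expression for the derivative of the flow of Bass and Burdzy (1999) in terms of local time; see also Hu and Warren (2000), and Prokaj and Bondici (2022) for the associated median process. Supermartingales built from posterior odds, which we use later, go back to Burnashev and Zigangirov (1974).

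**Lemma 1** On $S_{n+1}$, apart from jump points, $h_{n+1}=h_n$ outside $J_n$. On $J_n$ the ratio $h_{n+1}/h_n$ is at least 1 and increases towards $X_n$. Also,
$$\ell_n(J_n)=\log(1+\varepsilon_n),\qquad \ell_{n+1}(J_n)-\ell_n(J_n)=-\log(1-\varepsilon_n^2).$$

*Proof.* The update preserves $f/F$ to the left of $X_n$ and $f/(1-F)$ to the right. This gives the first claim. By symmetry, suppose $X_{n+1}<X_n$. On $J_n$ we have $h_n=f_{n+1}/F_{n+1}$ and $h_{n+1}=f_{n+1}/(1-F_{n+1})$, so the ratio is $F_{n+1}/(1-F_{n+1})$. The two integrals follow from $F_n(X_{n+1})=1/(2(1+\varepsilon_n))$ and $1-F_{n+1}(X_n)=(1-\varepsilon_n)/2$. □

On a feasible path, let $D_n$ be the $\ell_n$-length of the segment from $x^*$ to $X_n$. Since $h_n\ge h_0\ge2$,
$$D_n=-\log(1-w_n)\ge2|R_n|,\qquad Z_n:=\frac{w_n}{1-w_n}=e^{D_n}-1\geq D_n,\qquad \varepsilon_n=a_nZ_n.\tag{4}$$
Thus (A1) gives $a_n\le\kappa_2/2$ whenever $L_n>0$. The bound also holds when $L_n=0$, because then $w_n=1$.

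**Lemma 2** Under (A1), $H_n:=h_n(x^*)=2L_n/(1-w_n)$ is nondecreasing and bounded on each feasible path.

*Proof.* By Lemma 1, $H_n$ is nondecreasing and changes only when $x^*\in J_n$. Suppose it is unbounded. By symmetry we may assume that the times $n_1<n_2<\cdots$ at which $X_{n+1}<x^*<X_n$ have gains $\rho_i:=H_{n_i+1}/H_{n_i}$ with $\prod_i\rho_i=\infty$.

Put $r_i:=R_{n_i}$. Step $n_i$ multiplies $h$ by at least $\rho_i$ throughout $(x^*,x^*+r_i)$. Hence, for every $j$ and every $\delta>0$,
$$2\min(\delta,r_j)\prod_{i<j:\ r_i\ge\delta}\rho_i\le D_{n_j}<\ell_{n_j}(J_{n_j})\le\kappa_2r_j.\tag{5}$$
Choose $m\geq 1$ with $2\rho_1\cdots\rho_m\ge\kappa_2$, and let $\delta:=\min_{i\le m}r_i$. Then (5) forces $r_j>\delta$ for all $j>m$. So (5) gives $2\delta\prod_{i<j}\rho_i<\kappa_2$ for all $j>m$, a contradiction. □

**Lemma 3** Under (A1) and (A3), every feasible path satisfies
$$R_n>0,\qquad Z_n\ge R_n/x^*,\qquad a_n\le\kappa_2x^*,\qquad 1-w_n=2x^*L_n .$$
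If $X_n=\min_{k\le n}X_k$, then $Z_n=R_n/x^*$.

*Proof.* We have $R_0>0$. If $R_n>0$, then $h_n(x)\ge h_0(x)\ge1/x$ gives $D_n\ge\log(X_n/x^*)$, that is, $Z_n\ge R_n/x^*$. Hence $a_n\le\kappa_2x^*<1$, and $R_{n+1}>0$ by (3). It follows that $f_n=L_n$ on $(0,x^*)$, so $1-w_n=2x^*L_n$. At a running minimum, $f_n=L_n$ on $(0,X_n)$, so $1-w_n=x^*/X_n$. □

## B PATHWISE CONVERGENCE

We use the following theorem of Robbins and Siegmund (1971). Let $V_n,u_n,v_n,\zeta_n$ be nonnegative and adapted, with
$$\mathbb E[V_{n+1}\mid\mathscr F_n]\le(1+u_n)V_n+v_n-\zeta_n .$$
Then, almost surely on $\{\sum u_n<\infty,\ \sum v_n<\infty\}$, $V_n$ has a finite limit and $\sum\zeta_n<\infty$.

*Proof of Theorem 1.* **Step 1: reduction to fair signs.** Under $\mathbb P$, $1/L_n$ is a nonnegative supermartingale, and $L_n\le H_n/2$ is bounded on each path by Lemma 2. So $L_n\to L\in(0,\infty)$ almost surely.

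For each $K$, the inequality $\mathbb P(A,\ \sup_nL_n\le K)\le K\,\mathbb Q(A)$ holds for $A\in\bigcup_n\mathscr F_n$. It extends to all $A$ by the monotone class theorem. Hence $\mathbb P\ll\mathbb Q$, and it suffices to prove the conclusions $\mathbb Q$-almost surely on
$$\Omega_0:=\{L_n\to L\in(0,\infty),\ R_n\ne0\text{ for all }n\}.$$
On $\Omega_0$ we have $\varepsilon_n=|L_{n+1}/L_n-1|\to0$, so $R_n\to0$. Constants in $O(\cdot)$ below may depend on the path.

**Step 2: a summability bound.** The nonnegative $\mathbb Q$-martingale $\int|x-x^*|^{-1/2}f_n(x)\,dx$ is almost surely bounded. It is at least $|R_n|^{-1/2}w_n/2$, so $w_n=O(|R_n|^{1/2})\to0$ on $\Omega_0$.

Put $\phi_q(t):=\frac12\big((1+t)^q+|1-t|^q\big)$. By (3),
$$\mathbb E_{\mathbb Q}[w_{n+1}^q\mid\mathscr F_n]=\phi_q(a_n)w_n^q.\tag{6}$$
The function $|t|^{3/2}$ is strongly convex on bounded intervals, so $\phi_{3/2}(t)\ge1+ct^2$ on $[0,\kappa_2/2]$ for some $c>0$. Since $w_n\le1$, summing (6) gives $\mathbb E_{\mathbb Q}\sum a_n^2w_n^{3/2}\le1/c$. On $\Omega_0$ the summand equals $\varepsilon_n^2(1-w_n)^2w_n^{-1/2}$. Therefore
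$$\sum_n\varepsilon_n^2|R_n|^{-1/4}<\infty\quad\text{on }\Omega_0.\tag{7}$$

**Step 3: the density is nearly flat at the root.** Define
$$\Psi_n:=\int_0^1(f_n(x)-L_n)^2|x-x^*|^{-5/4}\,dx,$$
which is finite because $f_n=L_n$ near $x^*$. On the side of $X_n$ containing the root,
$$f_{n+1}-L_{n+1}=(1+\xi_n\varepsilon_n)(f_n-L_n).$$
On the other side, where $|x-x^*|\ge|R_n|$,
$$f_{n+1}-L_{n+1}=(f_n-L_n)-\xi_n\varepsilon_n(f_n+L_n).$$
Using $(f_n+L_n)^2\le2(f_n-L_n)^2+8L_n^2$, we obtain
$$\mathbb E_{\mathbb Q}[\Psi_{n+1}\mid\mathscr F_n]\le(1+2\varepsilon_n^2)\Psi_n+32L_n^2\varepsilon_n^2|R_n|^{-1/4},$$
where the last term is 0 if $R_n=0$. By (7) and the Robbins–Siegmund theorem, $\Psi_n$ is bounded on $\Omega_0$.

The Cauchy–Schwarz inequality on the segment from $x^*$ to $X_n$ now gives
$$\big|w_n/2-L_n|R_n|\big|\le\Psi_n^{1/2}|R_n|^{9/8}.$$
Let $\eta:=\min(\gamma,1/8)$. With (A2) and Lemma 2, we conclude that
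$$w_n\sim2L|R_n|,\qquad a_n=\kappa/H_n+O(w_n^\eta),\qquad \kappa/H_n\downarrow a.\tag{8}$$

**Step 4: $a<\sqrt2$.** Consider $\Omega_0\cap\{a\ge\sqrt2\}$. The strict arithmetic–geometric mean inequality gives $\phi_\eta(a)>(a^2-1)^{\eta/2}\ge1$. So $\phi_\eta(a_n)-1$ has a positive limit.

By (6), we may apply the Robbins–Siegmund theorem with $V_n=1-w_n^\eta$ and $u_n=0$, taking $\zeta_n$ and $v_n$ to be the positive and negative parts of $(\phi_\eta(a_n)-1)w_n^\eta$. This gives $\sum w_n^\eta<\infty$ on our event. By (8), for large $n$,
$$|1-\xi_na_n|=a_n-\xi_n\ge(\sqrt2-\xi_n)\big(1-O(w_n^\eta)\big).$$
Since $\log(\sqrt2-\xi)=-\xi\log(1+\sqrt2)$ for $\xi=\pm1$, it follows that
$$\log w_n\ge-\log(1+\sqrt2)\sum_{k<n}\xi_k-O(1).$$
Under $\mathbb Q$ the sum returns to 0 infinitely often, whereas $w_n\to0$. So the event is $\mathbb Q$-null.

**Step 5: the rate.** We have $\log w_n=\log w_0+\sum_{k<n}\log|1-\xi_ka_k|$. Each sign has limiting frequency $1/2$, and $a_k\to a$. Hence $n^{-1}\log w_n\to\frac12\log|1-a^2|$, which is $-\infty$ if $a=1$. By (8), the same holds for $|R_n|$.

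In particular, $\varepsilon_n$ and $w_n$ decay geometrically. So do $|L_n-L|$ and, by (8), $|a_n-a|$. If $a\ne1$, the product $\prod_k|1-\xi_ka_k|/|1-\xi_ka|$ therefore converges to a finite positive limit. □

*Proof of Corollary 2.* Lemma 3 gives $R_n>0$ and $H_n=1/x^*$, so $a=\kappa x^*<1$. By Theorem 1,
$$\log R_n=\frac n2\log(1-a^2)-(\operatorname{artanh}a)\sum_{k<n}\xi_k+O(1)\quad\text{a.s.}$$
The bounded $\mathbb P$-martingale differences $\xi_k-\varepsilon_k$ have conditional variances $1-\varepsilon_k^2\to1$, and $\sum\varepsilon_k<\infty$. The martingale central limit theorem completes the proof. □

*Proof of Proposition 3.* Suppose that a feasible path avoids $x^*$ and has $\limsup|R_n|^{1/n}<1$. Then $\sum\varepsilon_n<\infty$. Choose $m$ with $\varepsilon_n\le1/2$ for $n\ge m$. On a neighborhood of $x^*$ where $f_m=L_m$, all later densities are uniformly bounded away from $0$ and $\infty$. Thus $w_n=\Theta(|R_n|)$ and $a_n=\Theta(|R_n|^{\alpha-1})$. By (3), $w_{n+1}/w_n$ tends to 1 if $\alpha>1$ and to $\infty$ if $\alpha<1$. Both contradict geometric decay. □

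## C LOWER BOUNDS ON THE MEAN

The next lemma shows that a sufficiently stretched interval is a trap. Its cosine test function is the classical tool for confining a random walk.

**Lemma 4** Let $B=[y_1,y_2]$ exclude $x^*$, and suppose $0<\underline\varepsilon\le\varepsilon(\cdot)\le\bar\varepsilon\le1/2$ on $B$. Fix a history of length $m$ and positive probability for which $X_m\in B\subset S_m$ and $\ell_m(B)\ge10\bar\varepsilon$. Given this history, the probability that $X_m,\ldots,X_{m+n}$ all lie in $B$ is at least
$$\exp(-9/\underline\varepsilon-2n\bar\varepsilon^2).$$

*Proof.* By symmetry take $y_1>x^*$. Put $d_k^-:=-\log(2F_k(y_1))$ and $d_k^+:=-\log(2-2F_k(y_2))$. Then $X_k\in B$ exactly when both are nonnegative. In that case $d_k^-+d_k^+=\ell_k(B)$ and
$$d_{k+1}^-=d_k^--\log(1+\xi_k\varepsilon_k),\qquad d_{k+1}^+=d_k^+-\log(1-\xi_k\varepsilon_k).$$

Let $b:=4\bar\varepsilon$. If one of $d_m^\pm$ is below $b$, prescribe answers that increase it until it reaches $b$. Each increase lies in $[\underline\varepsilon,2\bar\varepsilon]$ and the sum does not decrease, so the other quantity stays at least $b$. This takes at most $5\bar\varepsilon/\underline\varepsilon$ answers, each of probability at least $1/4$. Their joint probability is at least $e^{-4/\underline\varepsilon}$.

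Now condition on these answers and restart the clock, so that $d_0^\pm\ge b$. While the median is in $B$, put
$$t_k:=\operatorname{artanh}\varepsilon_k\le b/2\le1,\qquad \Sigma_k:=\sum_{j<k}\xi_jt_j,\qquad b_k:=b+\sum_{j<k}\log\cosh t_j .$$
Since $\log(1\pm\xi_k\varepsilon_k)=\pm\xi_kt_k-\log\cosh t_k$, we have $d_k^\pm\ge b_k\pm\Sigma_k$. So on the event $A_k:=\{|\Sigma_j|<b_j\text{ for all }j\le k\}$, the median stays in $B$ through time $k$.

Let $\theta_k:=\pi t_k/(2b_k)\le\pi/4$. On $A_k$,
$$\mathbb 1_{A_{k+1}}\cos\frac{\pi\Sigma_{k+1}}{2b_{k+1}}\ge\cos\frac{\pi\Sigma_{k+1}}{2b_k},$$
because $b_{k+1}\ge b_k$ and the angle on the right has absolute value at most $3\pi/4$. The right side has conditional $\mathbb Q$-mean $\cos(\pi\Sigma_k/(2b_k))\cos\theta_k$. Hence
$$\mathbb 1_{A_k}\cos\frac{\pi\Sigma_k}{2b_k}\Big/\prod_{j<k}\cos\theta_j$$
is a $\mathbb Q$-submartingale starting at 1.

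In the present ranges, $\cos\theta\ge e^{-\theta^2}$, $\log\cosh t\ge t^2/3$ and $b_{j+1}\le2b_j$. Therefore, on $A_n$,
$$\sum_{j<n}\theta_j^2\le\frac{6\pi^2}{4}\sum_{j<n}\Big(\frac1{b_j}-\frac1{b_{j+1}}\Big)\le\frac{15}b ,$$
and the submartingale property gives $\mathbb Q(A_n)\ge e^{-15/b}$.

On $A_n$ the likelihood ratio is $\exp(\Sigma_n-b_n+b)\ge\exp(-b-2(b_n-b))$. Also $2(b_n-b)=-\sum_{j<n}\log(1-\varepsilon_j^2)\le2n\bar\varepsilon^2$. The result follows because $15/b+b\le5/\bar\varepsilon\le5/\underline\varepsilon$. □

We build traps with the following *steering rule at level $s$*: take $\xi_k=+1$ if $w_k>s$, and $\xi_k=-1$ if $w_k\le s$.

*Proof of Theorem 4.* Fix a feasible path that avoids $x^*$, satisfies the conclusions of Theorem 1, and has $w_n\to0$. Choose $m_0$ with $\kappa<4L_{m_0}$. Choose $r_0>0$ so small that $f_{m_0}(x)=L_{m_0}$ and $\varepsilon(x)\le4L_{m_0}|x-x^*|$ for $|x-x^*|\le r_0$. On any feasible continuation from time $m_0$, Lemma 1 gives $h_k\ge2L_{m_0}$ in this neighborhood. By (4), $a_k\le2$ whenever $|R_k|\le r_0$.

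Let $0<3s\le\min\{r_0,1/2,1/(2\kappa_2)\}$. Follow the path to a time $k\ge m_0$ with $w_k\le s$, and steer at level $s$ afterwards. By (3), (4) and induction, $|R_k|\le w_k\le3s$ from then on. The steered path is feasible, so by hypothesis $w_k>0$. Since $w_k$ increases whenever $w_k\le s$, it does not tend to 0.

We claim that there are a time $m$ and a radius $r\in[|R_m|,3s]$ with the following property: the interval of length $r$ that starts at $x^*$ and contains $X_m$ has $\ell_m$-length greater than $10\kappa_2r$.

- If $\sum\varepsilon_k^2<\infty$, then $R_k\to0$ while $D_k\ge w_k\not\to0$. Take $r=|R_m|$ for a suitable $m$.
- If $\sum\varepsilon_k^2=\infty$, Lemma 1 shows that the $\ell_k$-length of one half of $[x^*-3s,x^*+3s]$ tends to infinity. That half must contain the median infinitely often. Take $r=3s$.

Removing a short piece next to $x^*$ gives an interval $B$ as in Lemma 4, with $\bar\varepsilon=\kappa_2r\le3\kappa_2s$. Hence $\mathbb E|R_n|\ge c_s\exp(-18\kappa_2^2s^2n)$ for $n\geq m$, with $c_s>0$. Take $n$th roots, let $n\to\infty$, and then let $s\downarrow0$. □

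*Proof of (2).* Let $\lambda:=1-\bar a$ and $0<s<\min(w_0,1/8)$. Steer at level $s$ from time 0. Until the first time $m_0$ with $w_{m_0}\le s$, the medians decrease, so Lemma 3 gives $a_k\ge\kappa_1x^*$. Thus $m_0=O(\log(1/s))$.

By (3) and $a_k\le\bar a$, we have $w_k\ge\lambda s$ for all $k$, and $w_k\le2s$ for $k\ge m_0$. At every running minimum, $R_k=x^*Z_k\ge\lambda sx^*$. So $R_k\geq\lambda sx^*$ at all times. For $k\ge m_0$ we also have $R_k\le x^*Z_k\le4sx^*$. From time $m_0$ on, the medians therefore lie in
$$B:=[x^*(1+\lambda s),\ x^*(1+4s)].$$

On $B$ we may take $\underline\varepsilon=\kappa_1\lambda sx^*$ and $\bar\varepsilon=4s$. By Lemma 1, every step from $m_0$ on adds at least $\underline\varepsilon^2$ to $\ell_k(B)$. So $\ell_m(B)\ge10\bar\varepsilon$ at some time $m=O(1/s)$.

Each prescribed answer has probability at least $1/4$, because wrong answers are prescribed only inside $B$. For $n\ge m$, Lemma 4 gives
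$$\mathbb P(R_n\ge\lambda sx^*)\ge4^{-m}\exp(-9/\underline\varepsilon-32ns^2).$$
Take $s=n^{-1/3}/(\lambda x^*)$. Then $m=O(n^{1/3})\le n$ for large $n$, and (2) follows. □

*Proof of the lower bound in Theorem 6.* Fix a root $x^*\le x_n:=\frac14(4+3\kappa_2^2n)^{-1/2}$. Then (A3) holds. By Lemma 3,
$$\mathbb E[(1-w_{k+1})^2\mid\mathscr F_k]=(1-w_k)^2(1+3\varepsilon_k^2)=(1-w_k)^2+3a_k^2w_k^2\le(1-w_k)^2+3\kappa_2^2x^{*2}.$$
Since $1-w_0=2x^*$, we get $\mathbb E(1-w_n)^2\le1/16$. Hence $\mathbb P(w_n<1/2)\le1/4$.

On the event $\{w_n\ge1/2,\ R_n\le x^*/8\}$, the interval $[x^*,9x^*/8]$ has mass at least $1/4$ under $f_n$. This mass has $\mathbb Q$-mean $x^*/8$, so the event has $\mathbb Q$-probability at most $x^*/2$. On the event, $L_n\le1/(4x^*)$, so its $\mathbb P$-probability is at most $1/8$.

Thus $\mathbb P(R_n>x^*/8)\ge1/2$ and $\mathbb ER_n\ge x^*/16$. Integrating over $x^*\in(0,x_n)$ gives the bound. □

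## D UPPER BOUNDS ON THE MEAN

Throughout this appendix (A1) and (A3) hold. The positive constants $c,C$ depend only on $\kappa_1$ and $\bar a$, and may change from line to line.

By (3) and Lemma 3, $Z_{n+1}=Z_n(1-\xi_na_n)/(1+\xi_n\varepsilon_n)$. For $u,v\in[0,1]$, squaring and using $2\sqrt{(1-u^2)(1-v^2)}\le2-u^2-v^2$ gives
$$\tfrac12\sqrt{(1+u)(1-v)}+\tfrac12\sqrt{(1-u)(1+v)}\le\sqrt{1-(u+v)^2/4}\le1-(u+v)^2/8 .$$
Apply this to $(u,v)=(\varepsilon_n,a_n)$, where $u+v=\varepsilon_n/w_n$, and to $(\varepsilon_n,0)$. We obtain
$$\mathbb E[Z_{n+1}^{1/2}\mid\mathscr F_n]\le Z_n^{1/2}\Big(1-\frac{\varepsilon_n^2}{8w_n^2}\Big),\qquad \mathbb E[L_{n+1}^{-1/2}\mid\mathscr F_n]\le L_n^{-1/2}e^{-\varepsilon_n^2/8}.\tag{9}$$

The first contraction is weak only when $w_n$ is much larger than $R_n$. The next lemma shows that this is rare.

**Lemma 5** For every $K>0$, $\ \mathbb P(w_n>KR_n/x^*\text{ for some }n)\le Ce^{-cK}$.

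*Proof.* For $z>0$, put $V_n:=\min(Z_n/z,1)^{1/2}$ and $\zeta_n:=\varepsilon_n^2\mathbb 1\{Z_n\le z\}/(8z^2)$. From (9) and $w_n\le Z_n$ we get $\mathbb E[V_{n+1}\mid\mathscr F_n]\le V_n-\zeta_n$. Since $V_n\le1$, the process $(1+V_n)\exp(\frac12\sum_{k<n}\zeta_k)$ is a supermartingale. Hence
$$\mathbb E\exp\Big(\frac1{16z^2}\sum_n\varepsilon_n^2\mathbb 1\{Z_n\le z\}\Big)\le2.\tag{10}$$

For $0<s\le1/2$, let $I_s:=[x^*,x^*(1+s)]$. There $h_0\le2/x^*$, so $\ell_0(I_s)\le2s$. Suppose that $\ell_n(I_s)\le3s$ and that step $n$ increases this length. Then $J_n$ meets $I_s$, so $D_n\le3s+\log(1+\varepsilon_n)$ by Lemma 1. Since $\varepsilon_n\le\bar aZ_n$,
$$1+Z_n\le e^{3s}(1+\bar aZ_n).$$
There are therefore $s_0,C_1>0$, depending only on $\bar a$, such that $\varepsilon_n\le Z_n\le C_1s\le1/2$ at every such step, provided $s\le s_0$. By Lemma 1, the step adds at most $2\varepsilon_n^2$ to the length.

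For the length ever to exceed $3s$, we thus need $\sum_n\varepsilon_n^2\mathbb 1\{Z_n\le C_1s\}\ge s/2$. By (10),
$$\mathbb P\big(\sup_n\ell_n(I_s)>3s\big)\le2e^{-c/s},\qquad s\le s_0.\tag{11}$$

We may assume $K\ge\max(6,1/s_0)$. If $w_n>KR_n/x^*$, then $R_n/x^*<1/K$. So $s/2<R_n/x^*\le s$ for some $s=2^{-j}/K$ with $j\ge0$. Then $\ell_n(I_s)\ge D_n\ge w_n>Ks/2\ge3s$. Summing (11) over $j$ proves the lemma. □

**Lemma 6** For $y\ge2x^*$, let $\tau(y):=\min\{n:X_n\le y\}$. Then for $n\ge0$ and $t>1$,
$$\mathbb P(\tau(y)>n)\le Ce^{-cny^2},\qquad \mathbb P\big(X_k\ge ty\text{ for some }k\ge\tau(y)\big)\le t^{-3}.$$

*Proof.* For $y<1$ and $k\le\tau(y)$, we have $f_k=L_k$ on $(0,y)$. Therefore
$$L_k<1/(2y)\ \text{ for }k<\tau(y),\qquad L_{\tau(y)}\ge1/(2y).\tag{12}$$
If $y\ge1/2$, then $\tau(y)=0$. Otherwise $1\ge\varepsilon_k\ge\kappa_1y/2$ for $k<\tau(y)$. Apply the second inequality in (9) from time $\tau(2y)$, which is finite by induction on the dyadic scale. With (12) this gives
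$$\mathbb P(\tau(y)-\tau(2y)>u)\le\sqrt2\,e^{-\lfloor u\rfloor\kappa_1^2y^2/32}\le2e^{-u\kappa_1^2y^2/32},\qquad u\ge0 .$$
If $\tau(y)>n$, then $\tau(2^jy)-\tau(2^{j+1}y)>2^{-j-1}n$ for some $j\ge0$. So
$$\mathbb P(\tau(y)>n)\le2\sum_{j\geq0}\exp(-2^jn\kappa_1^2y^2/64).$$
This proves the first claim when $ny^2\ge1$, and the claim is trivial otherwise.

For the second claim we may assume $ty<1$. Put $U_k:=2(1-F_k(ty))$. At $\tau=\tau(y)$, either $U_\tau=0$, or $-\log U_\tau=\ell_\tau([X_\tau,ty])\ge\log t$ because $h_\tau(x)\ge1/x$. While $X_k<ty$, we have $U_{k+1}=U_k(1-\xi_k\varepsilon_k)$, and
$$\mathbb E[(1-\xi_k\varepsilon_k)^3\mid\mathscr F_k]=1-\varepsilon_k^4\le1 .$$
Since $X_k\ge ty$ implies $U_k\ge1$, the maximal inequality for the stopped supermartingale $U_k^3$ gives the result. □

*Proof of (1), and completion of Theorems 5 and 6.* Put $\sigma:=2x^*+n^{-1/2}$. For $u>1$, Lemma 6 with $y=\sigma\sqrt u$ and $t=\sqrt u$ gives $\mathbb P(X_n\ge u\sigma)\le Ce^{-cu}+u^{-3/2}$. Hence
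$$\big(\mathbb EX_n^{5/4}\big)^{4/5}\le C\sigma.\tag{13}$$

Next let $\tau:=\tau(2x^*)$. By (12) and Lemma 3, $Z_\tau\le1$. So (9) gives
$$\mathbb E\Big[Z_n^{1/2}\exp\Big(\sum_{\tau\le k<n}\frac{\varepsilon_k^2}{8w_k^2}\Big);\ \tau\le n\Big]\le1 .$$
Outside the event of Lemma 5, $\varepsilon_k/w_k\ge\kappa_1x^*/K$ for all $k$. Also $w_n\le\min(1,Z_n^{1/2})$. Separating that event and the event $\{\tau>n/2\}$, we obtain
$$\mathbb Ew_n\le Ce^{-cK}+Ce^{-cnx^{*2}}+\exp\Big(-\frac{\kappa_1^2nx^{*2}}{16K^2}\Big).$$
If $nx^{*2}\ge1$, the choice $K=(nx^{*2})^{1/3}$ gives
$$\mathbb Ew_n\le C\exp\big(-c(nx^{*2})^{1/3}\big),\tag{14}$$
and (14) is trivial otherwise.

The inequality $Z_n\ge R_n/x^*$ is equivalent to $R_n\le X_nw_n$. By Hölder's inequality and $w_n\le1$,
$$\mathbb ER_n\le(\mathbb EX_n^{5/4})^{4/5}(\mathbb Ew_n)^{1/5}.$$
Now (13) and (14) give (1).

For the last assertion of Theorem 5, the lower bound follows from (2). The upper bound follows from (1), using Jensen's inequality if $q<1$ and $|R_n|\le1$ if $q\ge1$.

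Finally, if $\kappa_2<2$, then (A3) holds for every $x^*<1/2$ with $\bar a=\kappa_2/2$. Integrating (1), and using reflection for $x^*>1/2$, gives
$$\mathbb E|X_n-X^*|\le\frac{2C}{n}\int_0^\infty(1+u)e^{-cu^{2/3}}\,du=O(1/n).\qquad\square$$

## REFERENCES

Bass, R. F., and K. Burdzy. 1999. "Stochastic bifurcation models". *The Annals of Probability* 27:50–108.

Burnashev, M., and K. Zigangirov. 1974. "An interval estimation problem for controlled observations". *Problemy Peredachi Informatsii* 10 (3): 51–61.

Donsker, M. D., and S. R. S. Varadhan. 1979. "On the number of distinct sites visited by a random walk". *Communications on Pure and Applied Mathematics* 32:721–747.

Frazier, P. I., S. G. Henderson, and R. Waeber. 2019. "Probabilistic bisection converges almost as quickly as stochastic approximation". *Mathematics of Operations Research* 44 (2): 651–667.

Horstein, M. 1963. "Sequential transmission using noiseless feedback". *IEEE Transactions on Information Theory* 9 (3): 136–143.

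Hu, Y., and J. Warren. 2000. "Ray–Knight theorems related to a stochastic flow". *Stochastic Processes and their Applications* 86:287–305.

ICML. 2026. "Probabilistic bisection algorithm provably achieves exponential convergence". Paper at the *International Conference on Machine Learning*. icml.cc/virtual/2026/poster/63131.

Prokaj, V., and L. Bondici. 2022. "On the lack of semimartingale property". *Stochastic Processes and their Applications* 146.

Robbins, H., and S. Monro. 1951. "A stochastic approximation method". *The Annals of Mathematical Statistics* 22 (3): 400–407.

Robbins, H., and D. Siegmund. 1971. "A convergence theorem for non negative almost supermartingales and some applications". In *Optimizing Methods in Statistics*, edited by J. S. Rustagi, 233–257. Academic Press.

Rodriguez, S., and M. Ludkovski. 2020. "Generalized probabilistic bisection for stochastic root finding". *ACM Transactions on Modeling and Computer Simulation* 30 (1). arXiv:1711.00843.

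Shayevitz, O., and M. Feder. 2011. "Optimal feedback communication via posterior matching". *IEEE Transactions on Information Theory* 57 (3): 1186–1222.

Waeber, R., P. I. Frazier, and S. G. Henderson. 2011. "A Bayesian approach to stochastic root finding". In *Proceedings of the 2011 Winter Simulation Conference*.

Waeber, R., P. I. Frazier, and S. G. Henderson. 2013. "Bisection search with noisy responses". *SIAM Journal on Control and Optimization* 51 (3): 2261–2279.
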